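# A short proof of the iteration bound of a Mehrotra-type interior point algorithm for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Zhang and Huang derived the iteration bound $O\big((14\kappa+11)\sqrt{(1+4\kappa)(1+2\kappa)}\,n\log\frac{(x^0)^Ts^0}{\varepsilon}\big)$ for a safeguarded Mehrotra-type algorithm. Their analysis assumes a default predictor step size and a feasible start in a wide neighborhood with parameter $0<\gamma<\frac1{4\kappa+5}$. Under the same assumptions we give a short, self-contained proof, which also yields the sharper bound $O\big(\frac{(1+\kappa)n}{\gamma}\log\frac{(x^0)^Ts^0}{\varepsilon}\big)$. The same argument proves the first bound for the largest feasible predictor step, provided that the cap on the corrector step size is changed. An example shows that, with the largest predictor step and the original cap, the algorithm may never stop.

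**MSC:** 90C51; 90C33

**Keywords:** Interior point algorithm; $P_*(\kappa)$ matrix; Mehrotra-type algorithm; Safeguard; Iteration bound

## 1 Introduction

Given a $P_*(\kappa)$ matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad x,s\ge0. \tag{1}$$

This class contains the optimality conditions of linear and convex quadratic programming [1], and its interior point theory goes back to Kojima et al. [2]. Liu and Potra [3] obtained $O((1+\kappa)\sqrt nL)$ iterations in a wide neighborhood of the central path. Ma et al. [4] recently reduced the dependence on $\kappa$ to $\sqrt{1+\kappa}$ for a path-following method, at the price of a higher power of $n$.

Mehrotra's predictor–corrector algorithm [5] underlies many practical codes. Salahi et al. [6] showed that a feasible variant can take very short steps, and they obtained polynomial complexity for linear programming by adding a safeguard. Mehrotra-type algorithms for $P_*(\kappa)$ LCPs were studied by Liu et al. [7] and by Zhou et al. [8, 9]. The main result of [8], Theorem 9, is the iteration bound

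$$O\Big(Kn\log\frac{(x^0)^Ts^0}{\varepsilon}\Big),\qquad K=(14\kappa+11)\sqrt{(1+4\kappa)(1+2\kappa)},$$

in which the neighborhood parameter $\gamma$ is treated as a constant. We know of no other proof for that algorithm.

Two predictor step sizes appear in [8]. The pseudocode takes the largest feasible one. Equation (12) of [8] then fixes a default value for the rest of the analysis, and the proofs of Theorems 7–9 there use that value. This convention is a necessary part of the theorem, because without it the algorithm can stall (Example 1 below). In this paper, we prove the theorem under that convention for all $n$, all $\kappa$ and all admissible $\gamma$, with an explicit constant and a better dependence on $\kappa$. The same proof gives the original bound for the largest feasible predictor step when the corrector step size is capped differently.

The proof in [8] expands a squared norm into six terms, estimates them using the signs of the predictor products, and inserts the result into a 2-norm inequality adapted from Illés and Nagy [10]. We need neither the expansion nor that inequality. The right-hand side of the corrector system is $\mu e-z$ for a vector $z$ with $0\le z\le\frac54xs$. In a safeguard step, $\mu e$ lies between the same bounds, so

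$$|\mu e-z|\le\tfrac54\,xs.$$

One elementary estimate therefore handles both the predictor and the safeguard direction.

Several ingredients are known, and we reprove them. Lemma 1 is a form of the standard estimate for $P_*(\kappa)$ matrices [2]. The two-sided bound on $z$ is a rearrangement of inequalities from [6], quoted as Lemma 1 in [8]. The plan of bounding the step size and then the gap is the usual one for long-step methods [1]. The simplification comes from keeping $z$ in one piece and measuring both the step size and the progress by its mean.

Section 2 states the algorithm, and Sect. 3 proves the bound. Section 4 gives two examples, and Sect. 5 concludes.

Throughout, $e$ is the all-ones vector. Products, absolute values and inequalities of vectors are componentwise, and $\langle v\rangle=e^Tv/n$ is the mean of $v$.

## 2 Mehrotra-type predictor–corrector algorithm

Let $\kappa\ge0$. For $u\in\mathbb R^n$, let $P$ be the sum of the positive entries of $u(Mu)$, and let $-Q$ be the sum of its negative entries. The matrix $M$ is a $P_*(\kappa)$ matrix if

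$$Q\le(1+4\kappa)P\quad\text{for every }u. \tag{2}$$

Write $\mu_g=x^Ts/n$. The iterates belong to the neighborhood

$$N_\infty^-(\gamma)=\{(x,s)\ge0 \mid s=Mx+q,\ xs\ge\gamma\mu_ge\}.$$

Every point of this set with $x^Ts>0$ is strictly positive. Exact solutions of (1) are included only so that the maximum in (5) below is attained.

The predictor direction solves

$$M\Delta x^a=\Delta s^a,\qquad s\Delta x^a+x\Delta s^a=-xs. \tag{3}$$

For a predictor step size $\alpha_a$ and a target $\mu$, the corrector direction solves

$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=\mu e-xs-\alpha_a^2\Delta x^a\Delta s^a. \tag{4}$$

Both systems have unique solutions. Indeed, $su+x(Mu)=0$ gives $u_i(Mu)_i=-s_iu_i^2/x_i$, so $P=0$, and then (2) forces $u=0$.

Put $x(\alpha)=x+\alpha\Delta x$ and $s(\alpha)=s+\alpha\Delta s$. The corrector step size is the longest step within the neighborhood (see also Remark 1):

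$$\max\big\{\alpha\in[0,1] \mid (x(t),s(t))\in N_\infty^-(\gamma)\text{ for all }t\in[0,\alpha]\big\}. \tag{5}$$

Finally, let $g_a=(x+\alpha_a\Delta x^a)^T(s+\alpha_a\Delta s^a)$ and $\hat\alpha=\frac{7\gamma}{\sqrt2Kn}$. The threshold $\hat\alpha$ is written $\frac{7\gamma}{16pn}$ in [8].

**Algorithm 1**

*Input:* $\gamma\in(0,\frac1{4\kappa+5})$, $\varepsilon>0$ and $(x^0,s^0)\in N_\infty^-(\gamma)$.

*While $x^Ts\ge\varepsilon$, do the following.*

1. (Predictor) Solve (3) and choose $\alpha_a$.
2. (Mehrotra step) If $\alpha_a\ge0.3$, solve (4) with $\mu=(g_a/x^Ts)^3\mu_g$ and find $\alpha$ from (5).
3. (Safeguard step) If $\alpha_a<0.3$ or $\alpha<\hat\alpha$, solve (4) with $\mu=\frac\gamma{1-\gamma}\mu_g$ and find $\alpha$ from (5).
4. Replace $\alpha$ by $\min\{\alpha,\alpha_1\}$ and move to $(x(\alpha),s(\alpha))$.

We treat two choices of $\alpha_a$ and of the cap $\alpha_1$ together.

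**Version A** is the algorithm analyzed in [8]. It uses equations (12) and (15) of that paper:

$$\alpha_a=\sqrt{\frac{\gamma}{(1+4\kappa)n}},\qquad \alpha_1=\frac8{14\kappa+11}\Big(1-\frac\gamma{1-\gamma}-\kappa\alpha_a^2\Big). \tag{6}$$

With this choice, $\alpha_a\ge0.3$ is possible only for $n\le2$. This motivates a second version, in which Mehrotra steps can occur in every dimension.

**Version B** uses the largest feasible predictor step and a new cap:

$$\alpha_a=\max\{\alpha\in[0,1] \mid (x+\alpha\Delta x^a,s+\alpha\Delta s^a)\ge0\},\qquad \alpha_1=\min\Big\{1,\frac{3\gamma\mu_g}\mu\Big\}, \tag{7}$$

where $\alpha_1=1$ if $\mu=0$.

## 3 Complexity analysis

Fix one iteration of either version. Multiplying $x$, $s$ and $q$ by a common positive number changes no step size, so we assume $\mu_g=1$. Write

$$a=\alpha_a,\qquad w=xs,\qquad z=w+a^2\Delta x^a\Delta s^a,\qquad \theta=\langle z\rangle,\qquad d=\Delta x\Delta s.$$

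Then $\langle w\rangle=1$, $w\ge\gamma e$ and $\gamma<\frac15$. By (4),

$$w(\alpha):=x(\alpha)s(\alpha)=w+\alpha(\mu e-z)+\alpha^2d. \tag{8}$$

We begin with the estimate that serves both linear systems.

**Lemma 1** *Let $v=Mu$ and $r=su+xv$. Then $u_iv_i\le r_i^2/(4w_i)$ for all $i$. If moreover $|r|\le cw$, then for all $i$ and all $\lambda\in[0,1]$,*

$$\langle uv\rangle\ge-\kappa c^2,\qquad u_iv_i-\lambda\langle uv\rangle\ge-\frac{c^2}4(1+4\kappa)n.$$

*Proof* The first claim follows from $r_i^2-4w_iu_iv_i=(s_iu_i-x_iv_i)^2$. If $|r|\le cw$, it gives $P\le c^2n/4$. By (2), we have $n\langle uv\rangle=P-Q\ge-4\kappa P$ and

$$u_iv_i-\lambda\langle uv\rangle\ge-\Big(1-\frac\lambda n\Big)Q-\frac\lambda nP\ge-(1+4\kappa)P.\qquad\square$$

The next lemma contains all that we need about the predictor.

**Lemma 2** *We have*

$$aw\le z\le\Big(1+\frac{a^2}4\Big)w\le\frac54w,\qquad \theta\ge\max\Big\{a,\ 1-\kappa a^2,\ \frac1{\sqrt{1+2\kappa}}\Big\}.$$

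*Proof* Lemma 1 applies to (3) with $c=1$. It gives the upper bound on $z$ and $\theta\ge1-\kappa a^2$. Next,

$$z-aw=(1-a)w+a^2\Delta x^a\Delta s^a=(x+a\Delta x^a)(s+a\Delta s^a). \tag{9}$$

In Version B this vector is nonnegative by definition. In Version A we have $a<\frac12$, so Lemma 1 with $\lambda=0$ shows that its entries are at least $\frac\gamma2-\frac\gamma4$. Thus $z\ge aw$ and $\theta\ge a$. It follows that $\kappa\theta^2\ge\kappa a^2\ge1-\theta$, whence

$$(1+2\kappa)\theta^2\ge\theta^2+2(1-\theta)\ge1.\qquad\square$$

We can now bound the safeguard step size from below.

**Lemma 3** *In a safeguard step, the step size (5) is at least $\alpha_s=\dfrac{\gamma\theta}{(1+4\kappa)n}$.*

*Proof* Both $\mu=\frac\gamma{1-\gamma}$ and $z_i$ lie in $[0,\frac54w_i]$. Hence Lemma 1 applies to (4) with $c=\frac54$ and gives $d_i-\gamma\langle d\rangle\ge-\frac12(1+4\kappa)n$.

Let $0<\alpha\le\alpha_s$, and note that $\alpha_s<\frac14$. By Lemma 2 and $a^2\le a\le\theta$,

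$$w_i-\alpha z_i\ge\Big(1-\alpha-\frac{\alpha a^2}4\Big)w_i\ge\Big(1-\alpha-\frac{\alpha\theta}4\Big)\gamma.$$

Since $(1-\gamma)\mu=\gamma$, equation (8) yields

$$\begin{aligned}
w_i(\alpha)-\gamma\langle w(\alpha)\rangle
&=w_i-\alpha z_i+\alpha(1-\gamma)\mu-\gamma(1-\alpha\theta)+\alpha^2\big(d_i-\gamma\langle d\rangle\big)\\
&\ge\tfrac34\alpha\gamma\theta-\tfrac12\alpha^2(1+4\kappa)n>0.
\end{aligned} \tag{10}$$

Averaging over $i$ gives $\langle w(\alpha)\rangle>0$, and then (10) gives $w(\alpha)>0$. So no entry of $x(\alpha)$ or $s(\alpha)$ vanishes on $[0,\alpha_s]$, and the whole segment lies in $N_\infty^-(\gamma)$. $\square$

The following estimate of the gap covers both kinds of step.

**Lemma 4** *In both kinds of step, $0\le\mu<0.38$. If $0\le\alpha\le1$ and $\alpha\mu\le3\gamma$, then*

$$\langle w(\alpha)\rangle\le1-\frac{\alpha\theta}{32}.$$

*Proof* In a safeguard step, $\mu<\frac1{4(1+\kappa)}\le\frac\theta4$ by Lemma 2. In a Mehrotra step, (9) gives $\mu=t^3$ with $t=\theta-a$. Lemma 2 and $a\ge0.3$ give $0\le t\le(1-\frac a2)^2\le0.7225$, so $\mu<0.38$. As $t^3/(t+0.3)$ is increasing,

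$$\frac\mu\theta\le\frac{t^3}{t+0.3}<\frac{0.38}{1.0225}<\frac38.$$

Thus $\mu<0.38$ and $\mu\le\frac38\theta$ in both cases.

By Lemma 1 and $0\le z\le\frac54w$,

$$d_i\le\frac{\mu^2+z_i^2}{4w_i}\le\frac{\mu^2}{4\gamma}+\frac5{16}z_i.$$

Hence $\alpha\langle d\rangle\le\frac34\mu+\frac5{16}\theta$. Averaging (8), we obtain

$$\langle w(\alpha)\rangle\le1-\alpha\Big(\frac{11}{16}\theta-\frac74\mu\Big)\le1-\frac{\alpha\theta}{32}.\qquad\square$$

The iteration bound follows. For Version A it contains Theorem 9 of [8].

**Theorem 5** *Let $M$ be a $P_*(\kappa)$ matrix, $0<\gamma<\frac1{4\kappa+5}$, $(x^0,s^0)\in N_\infty^-(\gamma)$ and $0<\varepsilon<(x^0)^Ts^0$. Then Versions A and B of Algorithm 1 stop at a feasible point with $x^Ts<\varepsilon$ within*

$$\left\lceil\frac{32Kn}\gamma\log\frac{(x^0)^Ts^0}\varepsilon\right\rceil$$

*iterations, where $K=(14\kappa+11)\sqrt{(1+4\kappa)(1+2\kappa)}$. For Version A, the bound also holds with $16(1+4\kappa)$ in place of $K$.*

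*Proof* We first check that the cap satisfies

$$\alpha_1\ge\frac{2\gamma}{1+4\kappa},\qquad \alpha_1\mu\le3\gamma. \tag{11}$$

In Version B this is immediate from (7) and $\mu<1$. In Version A, the inequalities $\gamma<\frac\gamma{1-\gamma}<\frac14$ and $\kappa a^2<\frac1{20}$ give

$$\frac1{2(1+4\kappa)}\le\frac{5.6}{14\kappa+11}\le\alpha_1\le\frac8{11}(1-\gamma).$$

This proves the first part of (11), and also the second part for a safeguard step. In a Mehrotra step, $\gamma\ge a^2\ge0.09$, so $\alpha_1\mu\le\frac8{11}\cdot0.91\cdot0.38<0.27\le3\gamma$.

Both $\alpha_s$ and $\hat\alpha$ are at most $\frac{2\gamma}{1+4\kappa}$. By (11) and Lemma 3, the step size $\alpha$ actually taken is therefore at least $\alpha_s$ in a safeguard step, and at least $\hat\alpha$ in an accepted Mehrotra step. Lemma 2 gives, respectively,

$$\alpha\theta\ge\frac{\gamma\theta^2}{(1+4\kappa)n}\ge\frac\gamma{(1+4\kappa)(1+2\kappa)n}\ge\frac\gamma{Kn}
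\qquad\text{and}\qquad
\alpha\theta\ge0.3\,\hat\alpha\ge\frac\gamma{Kn}.$$

By Lemma 4, each iteration multiplies $x^Ts$ by at most $1-\frac\gamma{32Kn}<\exp(-\frac\gamma{32Kn})$. This proves the first bound.

In Version A we have $\theta\ge1-\kappa a^2\ge0.95$. Moreover, a Mehrotra step requires $0.09(1+4\kappa)\le\gamma<\frac15$, which forces $\kappa<\frac13$ and hence $K\le16(1+4\kappa)$. So both kinds of step satisfy $\alpha\theta\ge\frac\gamma{16(1+4\kappa)n}$, and the second bound follows. $\square$

*Remark 1* Formula (9) of [8] tests only the endpoint of the step, although shortening the step afterwards presupposes that intermediate points lie in the neighborhood. In Version A, the endpoint rule and (5) produce the same iterates. Since $\hat\alpha\le\alpha_1<\frac45$, it suffices to show that if $\alpha^*$ gives a point of $N_\infty^-(\gamma)$, then so does every $\alpha\in[0,\min\{\alpha^*,\frac45\}]$.

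For $n=1$ the neighborhood is convex. For $n\ge2$, a Mehrotra step has $\theta-a\ge1-\frac1{40}-\sqrt{0.1}>0.65$, so $\mu>\frac14$. Thus $(1-\gamma)\mu\ge\gamma$ in both kinds of step. The calculation in (10) then shows that the affine part of the quadratic $f_i(\alpha)=w_i(\alpha)-\gamma\langle w(\alpha)\rangle$ is nonnegative on $[0,\frac45]$. If its coefficient of $\alpha^2$ is nonnegative, then $f_i\ge0$ on that interval. Otherwise $f_i$ is concave, and so $f_i\ge0$ on $[0,\alpha^*]$. Finally, $x(\alpha),s(\alpha)\ge0$ by convexity.

*Remark 2* The proof of the first bound uses the cap only through (11). If $\gamma\ge\frac1{8\kappa+10}$, that bound therefore also holds for the largest feasible predictor step combined with the constant value of $\alpha_1$ from Version A. Indeed, in that case $\alpha_1\mu\le\frac{8\cdot0.38}{14\kappa+11}\le3\gamma$.

## 4 Numerical examples

This section concerns the pseudocode of [8] without the default convention. That is, $\alpha_a$ is the largest feasible predictor step, and this value is inserted into the formula for $\alpha_1$ in (6). Both examples can be checked by hand.

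**Example 1** (The algorithm stalls) Let

$$M=\begin{pmatrix}1&0\\-20&21\end{pmatrix},\qquad q=0,\qquad x^0=s^0=e,\qquad \kappa=\frac{79}{84},\qquad \gamma=\frac5{89}.$$

We have $u_1(Mu)_1=u_1^2$ and

$$u_2(Mu)_2=21u_2^2-20u_1u_2\ge-\frac{100}{21}u_1^2,$$

with equality at $u_2=\frac{10}{21}u_1$. Since $1+4\kappa=\frac{100}{21}$, this $\kappa$ is the least one for which $M$ is a $P_*(\kappa)$ matrix. Also $\gamma<\frac{21}{184}=\frac1{4\kappa+5}$, and $Me=e$ shows that the starting point lies in $N_\infty^-(\gamma)$.

System (3) gives $\Delta x^a=\Delta s^a=-e/2$, so $\alpha_a=1$. But $1-\frac\gamma{1-\gamma}-\kappa=0$, so $\alpha_1=0$. The iterate never moves, and for $\varepsilon<2$ the algorithm never stops.

**Example 2** (The gap increases) Let $M$ be the $2\times2$ identity matrix, $q=0$, $\kappa=0$, $\gamma=10^{-6}$ and $x=s=(\sqrt\gamma,\sqrt{2-\gamma})^T$. Then $\alpha_a=1$, the Mehrotra target is $\mu=\frac1{64}$, and

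$$x_i(\alpha)=s_i(\alpha)=\Big(1-\frac58\alpha\Big)x_i+\frac\alpha{128x_i}.$$

For $\alpha\in[0,1]$, the ratio $x_1(\alpha)/x_2(\alpha)$ lies between $x_1/x_2$ and $x_2/x_1$, which here is exactly the neighborhood condition. The Mehrotra step is therefore accepted and shortened to $\alpha_1>\frac12$. Then $x_1(\alpha_1)>\frac{1000}{256}>3$, so the gap grows from $2$ to more than $9$. Thus the original cap need not ensure descent even when it is positive. The cap in (7) prevents this by depending on $\gamma\mu_g/\mu$.

## 5 Concluding remarks

The iteration bound of [8] follows from the componentwise inequality $\alpha_axs\le z\le(1+\alpha_a^2/4)xs$ and one standard estimate for $P_*(\kappa)$ matrices. Under the default predictor step size of [8], the factor of order $(1+\kappa)^2$ improves to one of order $1+\kappa$. For the largest feasible predictor step, the original bound holds with the cap (7) and can fail with the original cap. Both bounds carry the explicit factor $1/\gamma$, which exceeds $4\kappa+5$, and we do not claim that they are tight.
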